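\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{The price of remembering extremely noisy patterns:\\ exact storage laws for Dense Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense associative memories can handle a pattern of $N$ bits that is presented as an order-$r$ tensor buried in noise of size $N^{(r-1)/2}$. The known constructions pay for this by keeping of order $N^r$ numbers per pattern and by giving up almost all of their load. We determine when this price must be paid by \emph{every} memory.

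First, we compute the largest amount of information on a pattern that any device can keep in $N^b$ nats. As a function of $b$ it is a staircase with explicit binomial steps at the integers, and it interpolates between boolean patterns (first step only) and undetectable ones (last step only). Below the detection threshold and for $r\geq3$ we also resolve the last step: at signal-to-noise ratio $\lambda$, a budget of $R$ nats per tensor entry keeps exactly $\frac\lambda2(1-e^{-2R})$ nats per neuron.

Second, we optimize $P$-body networks over all learning rules. When $r$ divides $P$, the optimal load at fixed energy depth drops from $N^{P-1}$ to $N^{P/r-1}$ at the detection threshold. Below it, the Minimal Dense Associative Memory has the optimal order of load, and no network of lower order reaches a linear load. For $r\geq5$ it builds energy barriers around linearly many patterns even when no test can tell its whole training set from pure noise.
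\end{abstract}

\section{Introduction}

Networks whose neurons interact in groups of $P$ have a large surplus of synapses \cite{KH}. The classical use of this surplus is storage: $N$ neurons hold $K\sim N^{P-1}$ clean patterns \cite{BV,Newman}. Agliari, Alemanno, Barra, Centonze and Fachechi proposed to spend it on noise instead, under the heading of \emph{detecting the undetectable} \cite{PRL}. Alemanno, Centonze and Fachechi then isolated the simplest model of this kind, the Minimal Dense Associative Memory (MDAM) \cite{MDAM}. It receives each pattern as a matrix $\xi_i\xi_j$ plus noise of order $\sqrt N$ and, at the replica symmetric level, it retrieves up to $K\simeq0.65N$.

Two theses underlie these works. One is that tolerance to noise comes from a redundant representation, which costs $N^2$ bits for a pattern of $N$ bits. The other is that tolerance has to be paid for with load. Both have been explored further, by signal-to-noise and replica computations for specific networks \cite{ADM,TT}. Such computations cannot tell whether the price belongs to the task or to the chosen network. Nor can the recent exact solutions of the Hopfield model \cite{Hop1,Hop2}, which concern a given Hamiltonian, or the optimal capacities of linear memories \cite{Lin}, which concern clean data.

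Here we optimize over all memories, for representations of any order $r\geq2$, and we do so along two routes. In the first, a memory is an arbitrary device with a given number of states, and we compute how much it can know about the patterns (Theorems \ref{thm:stair} and \ref{thm:last}). In the second, it is a $P$-body network with real synapses and an arbitrary learning rule, and we compute its optimal load (Theorem \ref{thm:load}). Both routes single out the detection threshold of the spiked tensor model \cite{Les,PWB,Chen}. Below it, the two theses are true of every memory. Above it, the load need not be sacrificed, but redundancy is still needed for an explicit share of the information. Finally, we prove that undetectable patterns can really be retrieved (Theorem \ref{thm:retr}).

The first route is an information bottleneck problem \cite{IB} whose source is a planted spin glass. The closest earlier results that we know are the following. Lesieur et al.\ \cite{Les} computed the information in the uncompressed tensor, which is the top of our staircase and the one deep result that we take as input. Kipnis and Reeves \cite{KR} showed that random quantization acts as added Gaussian noise, which is the idea behind the easy half of Theorem \ref{thm:last}. Dudeja and Hsu \cite{DH} proved memory lower bounds for algorithms that recover one spike from a stream of many tensors. To our knowledge, the staircase, the converse half of Theorem \ref{thm:last} and the optimal load are new.

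Our converse bounds use the heat-flow method of entropy power inequalities \cite{Stam,Court}, through the I-MMSE formula \cite{GSV}. They require sharp estimates on posterior correlations of all orders. We obtain these from Talagrand's cavity interpolation \cite{Tal}, after revealing a few spins as in \cite{Mon}. The construction that attains the staircase borrows Subag's idea of using many replicas to gain uniformity over magnetizations \cite{Subag}.

\section{Memories of redundant patterns}

Information is measured in nats, $h$ is the binary entropy and $Dx$ is the standard Gaussian measure. The parameters $r\geq2$ and $\lambda>0$ are fixed, the constants $c,C>0$ do not depend on $N$, and $N^{-\infty}$ denotes a quantity smaller than every power of $1/N$.

\begin{Definition}
Let $d=\binom Nr$ and $a=\lambda N$. For $x\in\mathbb R^N$ put $x_A=\prod_{i\in A}x_i$ and $u(x)=d^{-1/2}(x_S)_{|S|=r}\in\mathbb R^d$. The patterns $\xi^1,\dots,\xi^K$ are independent and uniform in $\{-1,1\}^N$. They are presented as
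\begin{equation}
\eta^\mu_S=\xi^\mu_S+\tau J^\mu_S,\qquad |S|=r,\qquad \tau^2=d/a,
\end{equation}
with independent $\mathcal N(0,1)$ variables $J^\mu_S$. We work with $Y^\mu=\eta^\mu/\tau=\sqrt a\,u(\xi^\mu)+J^\mu$, and drop $\mu$ when a single pattern is involved.
\end{Definition}

The model of \cite{MDAM} has $r=2$ and $\tau^2=\alpha N$, that is $\lambda\simeq1/(2\alpha)$. For vectors with bounded entries we shall often use
\begin{equation}\label{uu}
u(x)\cdot u(x')=(x\cdot x'/N)^r+O(1/N).
\end{equation}
Let $\mathbb P$ and $\mathbb Q$ be the laws of $Y$ and $J$. Their likelihood ratio and relative entropy are
\[
Z=2^{-N}\sum_\sigma e^{\sqrt a\,Y\cdot u(\sigma)-a/2},\qquad D_N=\E\ln Z=\frac a2-I(\xi;Y).
\]
By \cite[Theorem 1]{Les}, the pressure $D_N/N$ converges to
\begin{equation}\label{RS}
\cA(\lambda)=\max_{q\in[0,1]}\Big\{\psi(r\lambda q^{r-1})-\frac{r-1}2\lambda q^r\Big\},\qquad \psi(y)=\int Dx\,\ln\cosh(y+\sqrt y\,x)-\frac y2 .
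\end{equation}

\begin{Definition}
The detection threshold is $\lambda_c=\sup\{\lambda:\cA(\lambda)=0\}$. We call $\lambda$ regular if \eqref{RS} has a unique maximizer $q$, and we then set
\begin{equation}
y=r\lambda q^{r-1},\qquad \iota=\frac y2-\psi(y),\qquad w_j=\binom rj(1-q)^jq^{r-j}\quad(0\leq j\leq r),
\end{equation}
with $w_j=0$ for $j>r$.
\end{Definition}

\begin{Remark}
The function $\cA$ is convex, and $q^r/2$ is a subgradient for every maximizer $q$. Hence all but countably many $\lambda$ are regular. On this set $q$ is continuous and non-decreasing, $\cA'=q^r/2$, and $q=\int Dx\tanh^2(y+\sqrt y\,x)$. We have $q=0$ below $\lambda_c$ and $q>0$ above it, and $\lambda_c=1/2$ for $r=2$. The number $\iota$ is the information on one sign carried by a Gaussian channel of signal-to-noise ratio $y$, and \eqref{RS} can be rearranged as
\begin{equation}\label{total}
\lim_{N\to\infty}\frac1NI(\xi;Y)=\iota+\frac\lambda2\sum_{j\geq2}w_j .
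\end{equation}
\end{Remark}

\subsection{Route One: Counting states}

\begin{Definition}
A memory with $B$ nats per pattern is any, possibly randomized, function $M$ of $(\eta^1,\dots,\eta^K)$ with at most $e^{KB}$ values. The optimal retained information is
\begin{equation}
\cI_N(B)=\sup_M\frac1{NK}\sum_{\mu=1}^KI(\xi^\mu;M).
\end{equation}
\end{Definition}

In the next two theorems $K=K_N\geq1$ is arbitrary.

\begin{Theorem}\label{thm:stair}
For every $r\geq2$, every regular $\lambda$ and every non-integer $b>1$,
\begin{equation}
\lim_{N\to\infty}\cI_N(N^b)=\iota+\frac\lambda2\sum_{2\leq j<b}w_j .
\end{equation}
\end{Theorem}

\begin{Theorem}\label{thm:last}
Let $\lambda<\lambda_c$ and $R>0$. If $r\geq3$, then
\begin{equation}\label{last}
\lim_{N\to\infty}\cI_N(Rd)=\frac\lambda2\big(1-e^{-2R}\big).
\end{equation}
If $r=2$, all limit points lie between this value and $\lambda\big(R+2\sqrt{\lambda R/(1-2\lambda)}\big)$.
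\end{Theorem}

\begin{Remark}\label{rem:cue}
These laws govern recall. Suppose that each pattern is to be recovered, with a mean fraction $\epsilon\leq1/2$ of errors, from $M$ and from a cue that is generated from the pattern alone and carries $N\cI_{\rm cue}$ nats about it. The cue and $M$ are independent given the pattern, so Fano's inequality gives
\[
\cI_{\rm cue}+\cI_N(B)\geq\ln2-h(\epsilon).
\]
A cue in which each neuron is flipped with probability $\delta\leq1/2$ has $\cI_{\rm cue}=\ln2-h(\delta)$. Below $\lambda_c$, therefore, no memory with $o(N^r)$ nats per pattern can lower its error rate. For general cues the bound is sharp in the setting of \eqref{last}: we shall see that a suitable cue with any $\cI_{\rm cue}>\ln2-\frac\lambda2(1-e^{-2R})$ allows exact recall with high probability.
\end{Remark}

The proofs rest on three facts about the posterior. Let $\avg{\cdot}$ be the law of $\xi$ given $Y$ and $L\geq0$ revealed spins $\xi_1,\dots,\xi_L$. Let $\sigma^1,\sigma^2,\dots$ be replicas drawn from it, and put $\nu=\E\avg{\cdot}$ and $q_{12}=\sigma^1\cdot\sigma^2/N$. By Bayes' rule, $\xi$ may be treated as one more replica. Let $m=\avg\sigma$, and let $\kappa_A$ be the joint cumulant of $(\sigma_i)_{i\in A}$ under $\avg\cdot$. We split $u(\sigma)$ into layers $u_j$ by
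\begin{equation}
u\big(m+z(\sigma-m)\big)=\sum_{j=0}^rz^j\,u_j(m,\sigma).
\end{equation}

\begin{Proposition}\label{p:layers}
Let $\lambda$ be regular and $L\to\infty$ with $L\leq\lceil\ln^2N\rceil$. Then $\nu|q_{12}-q|\to0$ and, for $u_j=u_j(m,\xi)$,
\[
\E\,u_j\cdot u_{j'}\to w_j\delta_{jj'},\qquad \frac{\E\,Y\cdot u_j}{\sqrt a}\to w_j\ \ (j\geq2),\qquad \frac1N\sum_i\E\,h\Big(\frac{1+m_i}2\Big)\to\ln2-\iota .
\]
\end{Proposition}

\begin{Proposition}\label{p:cum}
For almost every $\lambda>\lambda_c$, with $L=\lceil\ln^2N\rceil$, we have $\sum_{|A|=p}\E\kappa_A^2=O(N)$ for every $p\geq2$.
\end{Proposition}

\begin{Proposition}\label{p:para}
Let $L=0$ and $\nu_p=\E\avg{\sigma_A}^2$ with $|A|=p$. If $\lambda<\lambda_c$, then $\binom Np\nu_p=O(N^{\lfloor p/r\rfloor})$ for every $p$. Moreover,
\[
\binom N{sr}\nu_{sr}\leq(1+o(1))\frac{a^s}{s!}\quad(r\geq3,\ s\geq1),\qquad d\,\nu_2\leq(1+o(1))\frac a{1-2\lambda}\quad(r=2).
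\]
\end{Proposition}

These are proved in App.~\ref{app:cavity}. The next statement converts them into lower bounds on what a memory forgets.

\begin{Proposition}\label{p:heat}
Let $M$ be any finitely valued random variable, and put $B=I(Y;M)$. Let $v\in\mathbb R^d$ be a function of $(\xi,M)$, and $\bar v=\E[v\mid Y,M]$. Then
\begin{equation}\label{heat1}
\sqrt{2I(\xi;Y\mid M)\,\E|v|^2}\ \geq\ \E\,v\cdot Y-\sqrt{(a+2B)\,\E|\bar v|^2}.
\end{equation}
If $M$ and $\xi$ are independent given $Y$, then also
\begin{equation}\label{heat2}
\sqrt{\frac2aI(\xi;Y\mid M)}\ \geq\ \frac d{d+a}\,e^{-B/d}-\sqrt{\frac{a+2B}d\Big(\frac{d\,\nu_r}a-\frac d{d+a}\Big)} .
\end{equation}
\end{Proposition}

\begin{proof}
Let $Y_t=\sqrt t\,Y+G$, where $G$ is an independent standard Gaussian vector. Put $\hat Y_t=\E[Y\mid M,Y_t]$ and $\mathcal E(t)=\E|Y-\hat Y_t|^2$. We have
\[
I(\xi;Y\mid M)\geq I(\xi;Y_t\mid M)=I(Y;Y_t\mid M)-I(Y;Y_t\mid M,\xi).
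\]
The I-MMSE formula \cite{GSV} states that $\frac{d}{dt}I(Y;Y_t\mid M)=\mathcal E(t)/2$, and likewise with $(M,\xi)$ in place of $M$. Hence
\[
2I(\xi;Y\mid M)\geq\int_0^\infty\E\big|\E[Y\mid M,Y_t,\xi]-\hat Y_t\big|^2dt .
\]
Testing the vector in the integrand against $v$ gives
\begin{equation}\label{test}
2I(\xi;Y\mid M)\,\E|v|^2\geq\int_0^\infty\big(\E\,\bar v\cdot(Y-\hat Y_t)\big)^2dt .
\end{equation}
Set $\Phi(t)=2I(Y;M,Y_t)/d$. Then $\Phi(0)=2B/d$, $\Phi'=\mathcal E/d$, and $\Phi(t)\geq2I(Y;Y_t\mid\xi)/d=\ln(1+t)$. Write
\[
Y-\hat Y_t=\frac{Y-\sqrt t\,G}{1+t}-\Delta_t,\qquad \Delta_t=\hat Y_t-\frac{\sqrt t}{1+t}Y_t .
\]
By orthogonality $\E|\Delta_t|^2=\frac d{1+t}+\frac a{(1+t)^2}-\mathcal E(t)$, so that $\int_0^\infty\E|\Delta_t|^2dt\leq a+2B$. Now \eqref{heat1} follows from \eqref{test} and the triangle inequality in $L^2(dt)$.

For \eqref{heat2} take $v=u(\xi)$ and write $\bar v=\frac{\sqrt a}{d+a}Y+v'$. Then $\E\,v'\cdot Y=0$, $\E|v'|^2=\nu_r-\frac a{d+a}$, and
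\[
\E\,\bar v\cdot(Y-\hat Y_t)=\frac{\sqrt a}{d+a}\,\mathcal E(t)-\E\,v'\cdot\Delta_t .
\]
The differential entropy of $Y$ is at least $\frac d2\ln(2\pi e)$, and given $(M,Y_t)$ it is at most $\frac d2\ln(2\pi e\,\mathcal E(t)/d)$. Thus $\mathcal E/d\geq e^{-\Phi}$, and
\[
\int_0^\infty(\mathcal E/d)^2dt\geq\int_0^\infty e^{-\Phi}\Phi'\,dt=e^{-2B/d}.
\]
The same triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:last}]
The $Y^\mu$ are independent, so the numbers $R_\mu=I(Y^\mu;M)/d$ have average at most $R$. Also $I(\xi^\mu;M)\leq a/2-I(\xi^\mu;Y^\mu\mid M)$. For $r\geq3$, \eqref{heat2} and Proposition \ref{p:para} give
\[
\frac2aI(\xi^\mu;M)\leq1-e^{-2R_\mu}+o(1).
\]
The error is uniform for bounded $R_\mu$. It is then uniform for all $R_\mu$, because the left side is at most $1$. For $r=2$ the same argument gives the bound $2R_\mu+4\sqrt{\lambda R_\mu/(1-2\lambda)}+o(1)$. Both bounds are concave, and averaging over $\mu$ proves the upper bounds.

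For the lower bound we store each pattern separately. Draw $\lfloor e^{Rd}\rfloor$ independent uniform unit vectors of $\mathbb R^d$, and store the index of the one, $\hat c$, closest to $Y$. A spherical cap $\{x:x_1\geq\theta\}$ has measure $(1-\theta^2)^{d/2}e^{o(d)}$. Hence $(\hat c\cdot Y/|Y|)^2\to\rho=1-e^{-2R}$ in probability. The component of $\hat c$ orthogonal to $Y$ has a uniform direction given $(\xi,Y)$, so $\sqrt{d/a}\;\hat c\cdot u(\xi)\to\sqrt\rho$. For $\rho'<\rho$, the list
\[
\mathcal L=\{\sigma:\sqrt d\,\hat c\cdot u(\sigma)\geq\sqrt{\rho'a}\}
\]
thus contains $\xi$ with probability tending to one.

Under $\mathbb Q$ the vector $\hat c$ is uniform, so $\E_{\mathbb Q}|\mathcal L|\leq2^Ne^{-\rho'a/2}$. An event of $\mathbb Q$-probability at most $e^{-\epsilon N}$ has $\mathbb P$-probability at most $(D_N+\ln2)/(\epsilon N)=o(1)$. Hence $|\mathcal L|\leq2^Ne^{-\rho'a/2+\epsilon N}$ with high probability. Fix a codebook for which both properties hold. Fano's inequality gives $I(\xi;M)\geq\rho'a/2-\epsilon N-o(N)$, as required. A pairwise independent hash of $\xi$ with $2^Ne^{-\rho'a/2+2\epsilon N}$ values singles $\xi$ out of $\mathcal L$, and is the cue announced in Remark \ref{rem:cue}.
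\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stair}: upper bound]
For $b>r$ this follows from \eqref{total}, so let $k=\lfloor b\rfloor<r$. For $\lambda<\lambda_c$ it follows from Theorem \ref{thm:last} as $R\to0$. Since a memory can add noise to its input, $\cI_N$ is non-decreasing in $\lambda$. By the continuity of $q$ it is then enough to treat the regular $\lambda$ covered by Proposition \ref{p:cum}. Fix $b'\in(b,k+1)$. All but a vanishing fraction of the patterns satisfy $I(Y^\mu;M)\leq N^{b'}$, and we consider one of them.

Take $L=\lceil\ln^2N\rceil$. Let $M^*$ consist of $M$, the revealed spins, and all the $\kappa_A$ with $1\leq|A|\leq k$, rounded to multiples of $N^{-2r}$. These include the $m_i$. A hat marks quantities computed from the rounded values. Cumulants of spins are bounded, so $I(Y;M^*)=O(N^{b'})$.

By the moment-cumulant formula,
\[
\avg{u_j(m,\sigma)}_S=d^{-1/2}\sum_{A\subset S,\,|A|=j}m_{S\setminus A}\sum_\pi\prod_{A'\in\pi}\kappa_{A'},
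\]
where $\pi$ runs over the partitions of $A$ without singletons. Group the terms by their block sizes $\mathbf p=(p_1\geq p_2\geq\dots)$, and write $\sum_{j>k}\avg{u_j}=\sum_{\mathbf p}z_{\mathbf p}$. The variables $\chi_p^2=N^{-p}\sum_{|A|=p}\kappa_A^2$ are bounded, and
\[
|z_{\mathbf p}|\leq C\prod_i\chi_{p_i},\qquad \E\chi_p^2\leq CN^{1-p}.
\]
If $p_1>k$, then $\E|z_{\mathbf p}|^2\leq CN^{-k}$. If $p_1\leq k$, there are at least two blocks, and Cauchy-Schwarz gives $\E|\hat z_{\mathbf p}|\leq CN^{-p_1/2}$. In this case $\hat z_{\mathbf p}$ is bounded and takes at most $\exp(CN^{p_1}\ln N)$ values. A Gaussian union bound over these values yields
\[
\E|Y\cdot\hat z_{\mathbf p}|\leq C\sqrt{N^{p_1}\ln N}\;\E|\hat z_{\mathbf p}|+C=O(\sqrt{\ln N}).
\]
Now put $w=\sum_{j>k}w_j>0$ and
\[
v=\sum_{j>k}u_j(\hat m,\xi)-\sum_{\mathbf p:\,p_1\leq k}\hat z_{\mathbf p},
\]
which is a function of $(\xi,M^*)$. Rounding moves $v$ by $O(N^{-2r})$. The law of $\xi$ given $(Y,M^*)$ is $\avg\cdot$. The estimates above and Proposition \ref{p:layers} therefore give
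\[
\E|v|^2\to w,\qquad \E\,v\cdot Y=\sqrt a\,(w+o(1)),\qquad \E|\bar v|^2=O(N^{-k}).
\]
As $b'-k<1$, inequality \eqref{heat1} gives $I(\xi;Y\mid M^*)\geq aw/2-o(N)$. Finally
\[
I(\xi;M)\leq I(\xi;M^*)\leq I(\xi;Y)+L\ln2-I(\xi;Y\mid M^*),
\]
and we conclude by \eqref{total}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stair}: lower bound]
We store each pattern separately. Let $k=\min(\lfloor b\rfloor,r)$, $w=\sum_{j=2}^kw_j$ and $L=\lfloor\ln\ln N\rfloor$. Fix an integer $n\geq2$ and put $\epsilon=n^{-2}$. In this proof $C$ does not depend on $n$. Let $\hat m_i$ be the point of $\epsilon\mathbb Z\cap(-1,1)$ nearest to $m_i$, and set
\[
v(\sigma)=\sum_{j=2}^ku_j(\hat m,\sigma),\qquad \pi(\sigma)=\prod_i\frac{1+\hat m_i\sigma_i}2 .
\]
The polynomial $\sigma\mapsto Y\cdot v(\sigma)$ has $O(N^k)$ coefficients, each at most $C|Y|$. Let $T$ consist of $\hat m$ and these coefficients, truncated at $\pm N^r$ and rounded to multiples of $N^{-2r}$. It determines $\sqrt a\,Y\cdot v(\cdot)$ up to an error whose supremum has mean $o(1)$. The memory does not know the revealed spins, so it stores $T$ for each of their $2^L$ values. This costs $O(2^LN^k\ln N)\leq N^b$ nats, and $H(\xi\mid M)\leq H(\xi\mid T)+L\ln2$.

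Let $\zeta^1,\dots,\zeta^n$ be independent samples from the law of $\xi$ given $T$, and let $V=\sum_lv(\zeta^l)$. We claim that
\begin{equation}\label{three}
-\frac{\E\ln\pi(\xi)}N\leq\ln2-\iota+\epsilon+o(1),\quad \frac{\E\,Y\cdot v(\xi)}{\sqrt a}\geq w-C\epsilon-o(1),\quad \E|V|^2\leq nw+C+o(1).
\end{equation}
The first bound follows from Proposition \ref{p:layers}, since the relative entropy between signs of means $m_i$ and $\hat m_i$ is at most $(m_i-\hat m_i)^2/(1-\hat m_i^2)\leq\epsilon$.

For the second, $Y\cdot u(x)$ is the diagonal of a symmetric $r$-linear form. The maximum of this form over $([-1,1]^N)^r$ is attained at one of $2^{rN}$ vertices, so it has mean $O(\sqrt N)$. Replacing $m$ by $\hat m$ in Proposition \ref{p:layers} thus costs $C\epsilon\sqrt N$.

For the third, realize $\zeta^1=\xi$, with $\zeta^2$ independent of $(\xi,Y)$ given $T$. Concentration of $q_{12}$ implies that the covariance matrix of $\avg\cdot$ has mean Frobenius norm $o(N)$. Hence $(\xi-m)\cdot\zeta^2/N\to0$ in $L^2$. It follows that $|\hat m|^2/N$, $\hat m\cdot\zeta^l/N$ and $\zeta^1\cdot\zeta^2/N$ all equal $q+O(\epsilon)$, up to errors that vanish in probability. By \eqref{uu}, $\E\,v(\zeta^l)\cdot v(\zeta^{l'})=w\delta_{ll'}+O(\epsilon)+o(1)$. This proves \eqref{three}.

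Consider the partition function
\[
\mathcal Z(\hat m,Y)=\sum_{\zeta^1,\dots,\zeta^n}\prod_l\pi(\zeta^l)\,\exp\Big(\sqrt a\,Y\cdot V-\frac a2|V|^2\Big).
\]
The Gibbs variational inequality, applied conditionally on $T$, gives
\[
nH(\xi\mid T)\leq\E\ln\mathcal Z-n\,\E\ln\pi(\xi)-n\sqrt a\,\E\,Y\cdot v(\xi)+\frac a2\E|V|^2+o(1).
\]
For each of the at most $(2n^2)^N$ fixed values of $\hat m$ we have $\E_{\mathbb Q}\mathcal Z=1$. Bounding $\mathcal Z$ by its sum over these values and changing measure, we get $\E\ln\mathcal Z\leq D_N+N\ln(2n^2)$. Since $D_N\leq a/2$,
\[
\frac1NH(\xi\mid T)\leq\ln2-\iota-\frac\lambda2w+\frac{C\ln n}n+o(1).
\]
Let $N\to\infty$ and then $n\to\infty$.
\end{proof}

\subsection{Route Two: Counting synapses}

We now allow synapses of infinite precision, and ask instead that the patterns be imprinted in an energy landscape.

\begin{Definition}
A $P$-body network is a cost function $\cH(\sigma)=-\sum_{1\leq|A|\leq P}W_A\sigma_A$. Its synapses are arbitrary measurable functions of $(\eta^1,\dots,\eta^K)$, normalized by $\E\sum_AW_A^2\leq N$. Its depth is
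\[
\Gamma=-\frac1{NK}\sum_\mu\E\,\cH(\xi^\mu),
\]
and $\Gamma_*$ is the largest depth of a $P$-body network. Following \cite{Newman}, the network retrieves with radius $\delta$ and barrier $\gamma>0$ if, with probability at least $1/2$,
\begin{equation}\label{barrier}
\cH(\sigma)\geq\cH(\xi^\mu)+\gamma N\quad\text{for all $\mu$ and all $\sigma$ at Hamming distance $\lfloor\delta N\rfloor$ from $\xi^\mu$.}
\end{equation}
\end{Definition}

\begin{Definition}
Let $\He_s$ be the monic Hermite polynomial of degree $s\geq1$. The Hebbian network of order $P=sr$ is, up to an additive constant,
\begin{equation}
\cH_s(\sigma)=-c_N\sum_{\mu=1}^K\He_s\big(Y^\mu\cdot u(\sigma)\big),\qquad c_N^2=\frac N{K\operatorname{Var}\He_s(Y\cdot u(\sigma))}\sim\frac N{s!\,K}.
\end{equation}
\end{Definition}

For $s=r=2$ this is the cost function of \cite{MDAM}, rescaled and without diagonal entries. We call $\cH_2$ the MDAM for every $r$.

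\begin{Theorem}\label{thm:load}
Let $s=\lfloor P/r\rfloor$.
\begin{enumerate}
\item[(i)] If $\lambda<\lambda_c$, then $\Gamma_*^2=O(N^{s-1}/K)$. Whatever the learning rule, retrieval with a fixed barrier requires $K=O(N^{s-1})$ if $P\geq2r$, and $K=o(N)$ if $P<2r$.
\item[(ii)] If $P=sr$, the Hebbian network has $\Gamma^2\sim\lambda^sN^{s-1}/(s!\,K)$. If moreover $\lambda<\lambda_c$ and $r\geq3$, it is asymptotically optimal: $\Gamma\sim\Gamma_*$.
\item[(iii)] If $P=sr$ and $\lambda>\lambda_c$ is regular, then $\Gamma_*^2\sim q^PN^{P-1}/(P!\,K)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
See App.~\ref{app:snr}.
\end{proof}

The next result shows that the load in (i) is attained with true barriers, in a regime where the data look like noise.

\begin{Theorem}\label{thm:retr}
Let $s\geq2$ and $0<\delta<1/2$, and assume that
\begin{equation}\label{cond}
\lambda\big(1-(1-2\delta)^r\big)^2>2h(\delta)\big(1+\lambda(2\delta)^{2r-2}\big).
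\end{equation}
Then there are $\alpha,\gamma>0$ such that, for $K\leq\alpha N^{s-1}$, the network $\cH_s$ satisfies \eqref{barrier} with probability tending to one. If in addition $\lambda<\lambda_c$ and $s\leq r-2$, the total variation distance between $(Y^1,\dots,Y^K)$ and $(J^1,\dots,J^K)$ tends to zero.

These assumptions are compatible for every $r\geq5$: in that case $\lambda_c\geq37/30$, while \eqref{cond} holds with $\delta=1/5$ for all $\lambda\geq1.18$.
\end{Theorem}

\begin{proof}
See App.~\ref{app:zero}.
\end{proof}

\subsection{Phase Diagram}

Above $\lambda_c$ a single posterior sample has overlap $\pm q$ with the pattern, so $N$ bits already keep an extensive amount of information. The two routes therefore give the following picture.

\begin{center}
\begin{tabular}{l|c|c}
 & $\lambda<\lambda_c$ & $\lambda>\lambda_c$\\ \hline
nats per pattern needed to keep extensive information & $\Theta(N^r)$ & $\Theta(N)$\\
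optimal load at fixed depth ($P=sr$, $s\geq2$) & $\Theta(N^{s-1})$ & $\Theta(N^{P-1})$\\
load of the Hebbian network at fixed depth & $\Theta(N^{s-1})$ & $\Theta(N^{s-1})$
\end{tabular}
\end{center}

For $r=2$, $P=4$ and $\tau^2=\alpha N$ the threshold is $\alpha=1$. For $\alpha>1$, no four-body network improves on the linear load. The retrieval region $\alpha\leq0.65$ found in \cite{MDAM} lies in the other phase, where the loss of load is due to the learning rule. Indeed, posterior samples of the patterns are independent uniform configurations, and the ordinary Hebbian rule surrounds of order $N^3$ of them with barriers \cite{Newman}. Such a shortcut still has a cost: by Theorem \ref{thm:stair}, every memory with $N^b$ nats per pattern, $b<2$, loses at least $\frac\lambda2(1-q)^2$ nats per neuron.

\section{Conclusions}

The information that a noisy tensor carries about a pattern comes in layers. The first is held by the magnetizations. The $j$-th is worth $\frac\lambda2\binom rj(1-q)^jq^{r-j}$ nats per neuron and cannot be kept with a smaller power of $N$ than $N^j$. An undetectable pattern has only the last layer. Redundancy and the sacrifice of load are then necessary, and $2r$ is the least order of interaction that allows a linear load. In this sense the MDAM is minimal among all networks.

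Some questions remain open. We have not determined the profile of the steps at integer $b$ when $q>0$, nor the exact curve in Theorem \ref{thm:last} for $r=2$. For $r\leq4$ we do not know whether barriers can be built below $\lambda_c$, so the optimality of the load is established there in terms of depth only. Finally, our optimal memories are not meant to be computationally efficient.

\appendix

\section{Cavity computations: details}\label{app:cavity}

\subsection{Concentration of the overlap}

\begin{Lemma}\label{l:conc}
For regular $\lambda$ and $\epsilon>0$,
\[
\nu(|q_{12}-q|>\epsilon)\leq C\,2^{L/2}e^{-cN}+(1-q/2)^{L/2}\,\mathbf 1_{q>0}.
\]
\end{Lemma}

\begin{proof}
First let $L=0$, and let $Z^\rho$ be the part of $Z$ with $\sigma\cdot\xi=N\rho$. Replace $Y$ by $Y'=\sqrt{\lambda'N}u(\xi)+J$, keeping the function $Z$ fixed. This multiplies $Z^\rho$ by $\exp\big(N\sqrt\lambda(\sqrt{\lambda'}-\sqrt\lambda)\rho^r+O(1)\big)$. Positivity of relative entropy gives $\E\ln Z(Y')\leq D_N(\lambda')$. Therefore
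\[
\frac1N\E\ln Z^\rho\leq\cA(\lambda')-\sqrt\lambda(\sqrt{\lambda'}-\sqrt\lambda)\rho^r+o(1).
\]
At $\lambda'=\lambda$ the main term equals $\cA(\lambda)$ and has derivative $(q^r-\rho^r)/2$. If $|\rho^r-q^r|>\epsilon'$, a suitable $\lambda'$ makes it at most $\cA(\lambda)-c$. Both $\ln Z^\rho$ and $\ln Z$ are $\sqrt a$-Lipschitz in $J$, and their laws do not depend on $\xi$. Gaussian concentration and a sum over $\rho$ give $\nu(|q_{12}^r-q^r|>\epsilon')\leq Ce^{-cN}$.

Now let $L\geq0$, and let $\nu^0$ refer to $L=0$. Let $E$ be an event on two replicas. Under the posterior with $L=0$, let $p_\zeta$ be the probability that the first $L$ spins equal $\zeta$. Let $e_\zeta\leq p_\zeta^2$ be the probability that this happens in both replicas and $E$ occurs. Then
\[
\nu(E)=\E\sum_\zeta\frac{e_\zeta}{p_\zeta}\leq\E\sum_\zeta\sqrt{e_\zeta}\leq\Big(2^L\,\nu^0\big(E,\ \sigma^1_i=\sigma^2_i\text{ for }i\leq L\big)\Big)^{1/2}.
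\]
Apply this to $\{|q_{12}^r-q^r|>\epsilon'\}$ and, if $q>0$, to $\{q_{12}\leq-q/2\}$. For the latter event, exchangeability of the sites bounds the last probability by $2^{-L}(1-q/2)^L$.
\end{proof}

\subsection{The interpolation}

Write $\varepsilon_i=(\sigma_i^1,\sigma_i^2,\dots)$. A \emph{local function} depends on finitely many coordinates of such a sequence; an example is $f_{ll'}(\varepsilon)=\varepsilon^l\varepsilon^{l'}$. The \emph{free} sites $i>L$ are exchangeable under $\nu$. Let $X_{ll'}$ be the average of $f_{ll'}(\varepsilon_i)-q$ over the free sites, and let $X^-_{ll'}$ be the average over the free sites other than $N$.

For $t\in[0,1]$, multiply by $t$ the signal-to-noise ratio $a/d$ of every entry $S\ni N$, and add a Gaussian observation of $\xi_N$ with ratio $(1-t)y$. Call $\nu_t$ the resulting law of the replicas, so that $\nu_1=\nu$. Under $\nu_0$ the sequence $\varepsilon_N$ is independent of the other sites. Its law $\nu_*$ is that of independent signs with common random mean $m_*=\tanh(y\xi_N+\sqrt y\,x)$, $x\sim\mathcal N(0,1)$. We have $\E m_*^2=q$, and we put $q_4=\E m_*^4$.

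For a function $F$ of $n$ replicas,
\begin{equation}\label{stream}
\frac d{dt}\nu_t(F)=\sum_{l<l'}c^n_{ll'}\,\nu_t\big(F\,f_{ll'}(\varepsilon_N)\,\Theta_{ll'}\big),\qquad \Theta_{ll'}=\frac ad\sum_{S\ni N}\sigma^l_{S\setminus\{N\}}\sigma^{l'}_{S\setminus\{N\}}-y .
\end{equation}
The non-zero coefficients are $c^n_{ll'}=1$ for $l'\leq n$, $c^n_{l,n+1}=1-n$ for $l\leq n$, and $c^n_{n+1,n+2}=\binom n2$. To see this, write $\nu_t(F)$ as an expectation over pure noise. Each term is a product of $n$ Boltzmann weights times the power $1-n$ of the partition function. If the ratio of an observation of $\xi_A$ is read as a time, each weight is an exponential martingale with volatility $\sigma_A$, and It\^o's formula gives \eqref{stream}.

We have $\frac ad\binom{N-1}{r-1}=r\lambda$, and an elementary symmetric function of signs is a polynomial in their sum. Hence $\Theta_{ll'}$ is a polynomial in $X^-_{ll'}$ of degree at most $r-1$. Its coefficients are within $O((L+1)/N)$ of those of
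\begin{equation}\label{theta}
r\lambda\big((q+X)^{r-1}-q^{r-1}\big)=\beta X+O(X^2),\qquad\beta=r(r-1)\lambda q^{r-2}.
\end{equation}
In particular $\Theta_{ll'}$ is bounded, and Gr\"onwall's lemma gives $\nu_t(F)\leq C\nu(F)$ for $F\geq0$.

\begin{Lemma}\label{l:cav}
Let $f$ be a local function of $n$ replicas, and let $D\geq1$. There is a polynomial $\Pi_f$ of degree less than $D$ in finitely many $\Theta_{ll'}$, with coefficients independent of $N$, with the following property. For every function $F$ of these $n$ replicas that does not depend on site $N$,
\[
\big|\nu(f(\varepsilon_N)F)-\nu(\Pi_fF)\big|\leq C\max_{l<l'}\nu\big(|F|\,|\Theta_{ll'}|^D\big).
\]
The constant term of $\Pi_f$ is $\nu_*(f)$. For $D\geq2$ its linear part is $\sum c^n_{ll'}\Cov_*(f,f_{ll'})\Theta_{ll'}$.
\end{Lemma}

\begin{proof}
Iterate \eqref{stream} and use Taylor's formula at $t=0$. Up to an admissible error, $\nu(fF)=\nu_0(Q_fF)$ for a polynomial $Q_f=\nu_*(f)+\sum c^n_{ll'}\nu_*(ff_{ll'})\Theta_{ll'}+\cdots$. Next let $F'$ be $F$ times a monomial in the $\Theta$'s. The same expansion with $f=1$ gives $\nu_0(F')=\nu(F')-\nu_0(Q'F')$ up to an admissible error, where $Q'$ has no constant term. Substitute this repeatedly, until all the remaining $\nu_0$ terms have degree at least $D$.
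\end{proof}

\begin{proof}[Proof of Proposition \ref{p:layers}]
Lemma \ref{l:conc} gives $q_{12}\to q$. Thus $|m|^2/N\to q$ and $m\cdot\xi/N\to q$ in probability. Put $x_z=m+z(\xi-m)$. By \eqref{uu}, $\E\,u(x_z)\cdot u(x_{z'})\to(q+zz'(1-q))^r$, and comparing coefficients proves the first limit.

Since $\partial m/\partial J_S=\sqrt a\,\avg{u(\sigma)_S(\sigma-m)}$, Gaussian integration by parts gives
\[
\frac{\E\,J\cdot u(x_z)}{\sqrt a}=(1-z)\,\E\Big\langle r\Big(\frac{\sigma\cdot x_z}N\Big)^{r-1}\frac{\sigma\cdot(\sigma-m)}N\Big\rangle+o(1)\to(1-z)w_1 .
\]
The limit is affine in $z$, so $\E\,J\cdot u_j=o(\sqrt a)$ for $j\geq2$. Together with $u(\xi)=\sum_ju_j$, this proves the second limit. Finally, Lemma \ref{l:cav} with $D=1$ and $F=1$ shows that all moments of $m_N$ converge to those of $m_*$. The third limit follows, because $\E\,h(\frac{1+m_*}2)=\ln2-\iota$.
\end{proof}

\subsection{Stability and moments}

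From now on we are in one of two cases:
\begin{enumerate}
\item[(a)] $\lambda<\lambda_c$ and $L=0$;
\item[(b)] $\lambda>\lambda_c$ is regular, the monotone function $q(\lambda)$ is differentiable at $\lambda$, and $L=\lceil\ln^2N\rceil$.
\end{enumerate}
Case (b) covers almost every $\lambda>\lambda_c$. In both cases the bound of Lemma \ref{l:conc} is $N^{-\infty}$, and
\[
\vartheta=\beta(1-2q+q_4)<1 .
\]
In case (a) this holds because $\vartheta=2\lambda$ for $r=2$ and $\vartheta=0$ for $r\geq3$. In case (b) we differentiate $q=\E m_*^2$ in $\lambda$, using $\partial_y\E m_*^2=\E(1-m_*^2)^2$. This gives $(1-\vartheta)q'=rq^{r-1}(1-2q+q_4)>0$, with $q'\geq0$.

\begin{Lemma}\label{l:inv}
Let $n\geq2$, and let $(k_{ll'})_{l\neq l'}$ be a symmetric array that is invariant under permutations of the labels larger than $n-2$. For $j<j'\leq n$ put $(\mathcal Tk)_{jj'}=\beta\sum_{l<l'}c^n_{ll'}\Cov_*(f_{jj'},f_{ll'})k_{ll'}$. Then $\max|k|\leq C\max_{j<j'\leq n}|(k-\mathcal Tk)_{jj'}|$.
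\end{Lemma}

\begin{proof}
These arrays form a finite-dimensional space, so it suffices to show that $k=\mathcal Tk$ forces $k=0$. The covariance equals $1-q^2$, $q-q^2$ or $q_4-q^2$ when the two pairs share two, one or no labels. Hence
\[
(\mathcal Tk)_{jj'}=\vartheta k_{jj'}+\beta(q-q_4)(k_j+k_{j'})+\beta(q_4-q^2)k_\emptyset,
\]
where $k_j=\sum_{l\leq n,\,l\neq j}(k_{jl}-k_{j,n+1})$ and $k_\emptyset=\sum c^n_{ll'}k_{ll'}$. If $k=\mathcal Tk$, then $k_{jj'}=z_j+z_{j'}$ for some sequence $z$ that is constant from $n-1$ on. This gives $k_j=\text{const}-z_j$. So $(1-\vartheta+\beta(q-q_4))k_{jj'}$ is constant, and $k$ is constant because $q\geq q_4$. For a constant array $k_j=k_\emptyset=0$, whence $(1-\vartheta)k=0$.
\end{proof}

\begin{Lemma}\label{l:mom}
For a local function $f$, let $\bar f$ be the average of $f(\varepsilon_i)-\nu_*(f)$ over the free sites. Then $\nu(\bar f^{2p})=O(N^{-p})$ for every $p\geq1$.
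\end{Lemma}

\begin{proof}
Let $\varrho=\|X_{12}\|_{2p}+N^{-1/2}$. By exchangeability,
\[
k_{jj'}:=\nu(X_{jj'}X_{12}^{2p-1})=\nu\big((f_{jj'}(\varepsilon_N)-q)X_{12}^{2p-1}\big).
\]
Replacing $X_{12}$ by $X_{12}^-$ costs at most $CN^{-1}\varrho^{2p-2}$. Lemma \ref{l:cav} with $n=4$ and $D=2$, together with \eqref{theta} and H\"older's inequality, then gives
\[
|k-\mathcal Tk|\leq CN^{-1/2}\varrho^{2p-1}+C\nu|X_{12}|^{2p+1}.
\]
By Lemma \ref{l:inv} the same bound holds for $k_{12}=\nu(X_{12}^{2p})$. By Lemma \ref{l:conc}, $\nu|X_{12}|^{2p+1}\leq\epsilon k_{12}+N^{-\infty}$ for every $\epsilon>0$. Hence $\varrho=O(N^{-1/2})$, and so $\|\Theta_{12}\|_{2p}=O(N^{-1/2})$.

For general $f$, the same steps with $D=1$ give $\nu(\bar f^{2p})\leq CN^{-1/2}(\|\bar f\|_{2p}+N^{-1/2})^{2p-1}$, which proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{p:cum}}

Let $\cum$ denote joint cumulants under $\nu$, and put $e_\theta(p)=\min\{p-1,(p+\theta)/2\}$. We prove by induction on $\theta=0,1,\dots$ that, for all $p\geq2$, all local functions and all distinct free sites,
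\begin{equation}\label{ind}
\cum\big(g_1(\varepsilon_{i_1}),\dots,g_p(\varepsilon_{i_p})\big)=O(N^{-e_\theta(p)}).
\end{equation}

\emph{The case $\theta=0$.} Centre the functions under $\nu_*$. By inclusion-exclusion, the sum of $\prod_lg_l(\varepsilon_{i_l})$ over distinct sites is a combination of products of single-site sums. A sum that involves one function is $O(N^{1/2})$ in every moment, by Lemma \ref{l:mom}. A sum that involves several is $O(N)$. Hence mixed moments on $p$ distinct sites are $O(N^{-p/2})$, and so are cumulants.

\emph{Repeated sites and averages.} Assume \eqref{ind} for $\theta$. It extends to any list of variables that occupies exactly $p$ free sites. Indeed, if $V$ and $V'$ sit at the same site, then
\[
\cum(V,V',\mathcal R)=\cum(VV',\mathcal R)-\sum_{\mathcal R=\mathcal R_1\sqcup\mathcal R_2}\cum(V,\mathcal R_1)\cum(V',\mathcal R_2).
\]
The two factors occupy $p_1$ and $p_2$ sites, with $p_1+p_2\geq p+1$. The function $z\mapsto e_\theta(z+1)$ is increasing and subadditive, so induction on the length of the list applies.

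Now consider $z\geq2$ variables, each of which is an average $X^-_{ll'}$ or a local function at its own site. Their cumulant is $O(N^{-e_\theta(z)})$. Indeed, once the averages are expanded, the terms that occupy $z'$ sites have total weight $O(N^{z'-z})$.

\emph{The inductive step.} Take $i_1=N$, and write $g_l$ for $g_l(\varepsilon_{i_l})$. The first variable enters the cumulant linearly, through moments $\nu(g_1F)$ in which $F$ is a product of the other $g_l$. By Lemma \ref{l:cav} with $D=2p$, we may replace $g_1$ by $\Pi_{g_1}$ at a cost $O(N^{-p})$. This is a polynomial in the $X^-_{ll'}$ with bounded coefficients. Its constant term does not contribute.

Take a monomial of degree $j\geq2$. By the Leonov-Shiryaev formula \cite{LS}, its contribution is a sum of products of cumulants. The sum runs over the partitions of the $j+p-1$ variables in which every block contains one of the $j$ averages. A singleton gives a factor $O(N^{-1/2})$, and a block of size $z\geq2$ gives $O(N^{-e_\theta(z)})$. If $e_\theta(z)=z-1$ for all blocks, the total exponent is at least $p-1$, since there are at most $j$ blocks. Otherwise it is at least $(j+p-1+\theta)/2\geq(p+\theta+1)/2$, since each block contributes at least half of its size. In both cases it is at least $e_{\theta+1}(p)$.

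For the linear terms, put $k_{ll'}=\cum(f_{ll'}(\varepsilon_N),g_2,\dots,g_p)$. By exchangeability,
\[
\cum(X^-_{ll'},g_2,\dots,g_p)=k_{ll'}+O(N^{-1-e_\theta(p-1)}),
\]
and $1+e_\theta(p-1)=e_{\theta+1}(p)$. The corrections $O(L/N)$ to the coefficients in \eqref{theta} contribute $O(N^{-e_\theta(p)-1/2})$. Altogether,
\[
\cum(g_1,\dots,g_p)=\beta\sum_{l<l'}c^n_{ll'}\Cov_*(g_1,f_{ll'})\,k_{ll'}+O(N^{-e_{\theta+1}(p)}).
\]
Choose $n$ so that all the given functions depend on the first $n-2$ replicas. Taking $f_{jj'}$ in place of $g_1$ and using Lemma \ref{l:inv}, we get $k=O(N^{-e_{\theta+1}(p)})$. The last display then gives \eqref{ind} for $\theta+1$. For large $\theta$, the bound in \eqref{ind} reads $O(N^{1-p})$.

\emph{Back to the posterior.} We use Good's representation of cumulants \cite{Good}. Let $\omega=e^{2\pi\mathrm i/p}$ and $\tilde\sigma_i=\sum_{l=1}^p\omega^l\sigma^l_i$. Under $\avg\cdot$, the joint cumulants of the $\tilde\sigma_i$ vanish in orders below $p$, and equal $p\kappa_A$ in order $p$. The same therefore holds for their moments. Take
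\[
g(\varepsilon)=\Big(\sum_{l=1}^p\omega^l\varepsilon^l\Big)\Big(\sum_{l=1}^p\omega^l\varepsilon^{p+l}\Big).
\]
For a set $A$ of $p$ free sites, $\nu\big(\prod_{i\in A}g(\varepsilon_i)\big)=p^2\E\kappa_A^2$, and the moments over non-empty proper subsets vanish. So this moment is a joint cumulant, and $\E\kappa_A^2=O(N^{1-p})$. Since $\kappa_A=0$ when $A$ contains a revealed site, the proposition follows.\qed

\subsection{Proof of Proposition \ref{p:para}}

We are in case (a), so $y=0$. Expanding $q_{12}^p$ into non-negative terms and using Lemma \ref{l:mom}, we get $\nu_p\leq C\nu(q_{12}^p)=O(N^{-p/2})$. For $F=\sigma^1_A\sigma^2_A$, formula \eqref{stream} reads
\[
\frac d{dt}\E\avg{\sigma_A}_t^2=\frac ad\sum_{S\ni N}\E\big(\avg{\sigma_A\sigma_S}_t-\avg{\sigma_A}_t\avg{\sigma_S}_t\big)^2 .
\]
Thus $\E\avg{\sigma_A}_t^2\leq\nu_{|A|}$ for every $A$; this is the Griffiths inequality of \cite{MNC}. If $N\in A$, the initial value is zero. By Lemma \ref{l:mom}, outside an event of probability $N^{-\infty}$,
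\[
\frac ad\sum_{S\ni N}\avg{\sigma_S}_t^2\leq\avg{|\Theta_{12}|}_t\leq N^{-1/4}.
\]
Use $(x-x')^2\leq(1+N^{-1/8})x^2+(1+N^{1/8})x'^2$, integrate in $t$, and sort the sets $S$ by $j=|S\cap A|$. For $p\geq1$ this gives
\begin{equation}\label{rec}
\nu_p\leq(1+o(1))\,\frac ad\sum_{j=1}^{\min(p,r)}\binom{p-1}{j-1}\binom{N-p}{r-j}\,\nu_{p+r-2j}+N^{-\infty},\qquad\nu_0=1 .
\end{equation}

For $r=2$, the odd correlations vanish, so the first claim is the bound $O(N^{-p/2})$ above. The case $p=2$ of \eqref{rec} gives $\nu_2\leq(1+o(1))(2\lambda\nu_2+a/d)$, which is the last claim.

For $r\geq3$, iterate \eqref{rec} a large fixed number $n$ of times, stopping whenever the index reaches $0$. A step of type $j$ has weight $O(N^{1-j})$. A path that has not stopped contributes $O(N^{-p/2-n(r-2)/2})$, which is negligible. The function $e(p)=p-\lfloor p/r\rfloor$ satisfies $e(p)\leq j-1+e(p+r-2j)$, as one checks separately for $j=r$, $j=r-1$ and $j\leq r-2$. Hence every stopped path has weight $O(N^{-e(p)})$, which proves the first claim.

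A path that stops after $n'$ steps has weight of order $N^{-p/2-n'(r-2)/2}$. For $p=sr$ the unique shortest one consists of $s$ steps of type $r$. Its weight is asymptotic to $(a/d)^s\,(sr)!/(s!\,r!^s)$, and multiplying by $\binom N{sr}$ gives $(1+o(1))a^s/s!$.\qed

\section{Zero-temperature retrieval analysis}\label{app:zero}

Here we prove Theorem \ref{thm:retr}. The scheme is Newman's union bound \cite{Newman}, adapted to heavy-tailed crosstalk. For a single planted tensor, barriers below the static threshold are a known mechanism of shattering \cite{AMS}.

\emph{Crosstalk.} Put $t=(1-2\delta)^r$ and $v=\lambda(2\delta)^{2r-2}$. Condition on $\xi^1$ and on the event $\max_{\mu>1}|\xi^\mu\cdot\xi^1|\leq N^{2/3}$, whose complement has probability $N^{-\infty}$. The other patterns remain independent. Fix $\sigma$ within distance $\delta N$ of $\xi^1$, and let $g_\mu=Y^\mu\cdot u(\sigma)$ and $g=J^1\cdot u(\sigma)$.

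For $\mu>1$ we have $|\xi^\mu\cdot\sigma|/N\leq2\delta+o(1)$. By \eqref{uu},
\[
|g_\mu|\leq|J^\mu\cdot u(\sigma)|+\sqrt{v+o(1)}\;\frac{|\xi^\mu\cdot\sigma|}{\sqrt N}+o(1).
\]
Both variables on the right are sub-Gaussian with unit variance proxy before the conditioning, and they are independent. Hence $\E e^{\theta'g_\mu^2/2}\leq C$ for every $\theta'<1/(1+v)$. Let $b_N$ be the unconditional mean of $\He_s(g_\mu)$, which does not depend on $\sigma$. Then $V_\mu=\He_s(g_\mu)-b_N$ has conditional mean $N^{-\infty}$. We claim that, for $z>0$ and $0<\theta<1/(1+v)$,
\begin{equation}\label{tail}
\Pr\Big(|g|^s+\Big|\sum_{\mu>1}V_\mu\Big|\geq(z\sqrt N)^s\Big)\leq\exp\Big(-N\Big(\frac{\theta z^2}2-C\alpha\Big)+o(N)\Big),
\end{equation}
where $C$ does not depend on $\alpha$.

Indeed, outside an event of probability $CKe^{-\theta z^2N/2}$, $|g|$ and all the $|g_\mu|$ with $\mu>1$ are at most $z\sqrt N$. Put $\omega=\frac\theta2(z\sqrt N)^{2-s}$, and fix $\theta'\in(\theta,1/(1+v))$. On this range $\omega|g|^s\leq\theta g^2/2$ and $\omega|V_\mu|\leq\theta'g_\mu^2/2+C$. A second-order expansion gives
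\[
\E\big[e^{\pm\omega V_\mu};\,|g_\mu|\leq z\sqrt N\big]\leq1+C\omega^2 .
\]
Since $K\omega^2\leq C\alpha N$, Chernoff's inequality proves \eqref{tail}.

\emph{Barriers.} By \eqref{cond} we can choose $z<\sqrt\lambda(1-t)$ and $\theta$ with $\theta z^2>2h(\delta)$. Let $U(\sigma)=\sum_\mu\He_s(g_\mu)-(K-1)b_N$. At distance $\lfloor\delta N\rfloor$ from $\xi^1$ we have $g_1=t\sqrt a+g+o(1)$. By convexity,
\[
|t\sqrt a+g|^s\leq ta^{s/2}+(1-t)^{1-s}|g|^s .
\]
For small $\alpha$, the bound \eqref{tail} survives a union over the at most $e^{Nh(\delta)}$ such configurations. With exponentially high probability, all of them satisfy
\[
N^{-s/2}U(\sigma)\leq t\lambda^{s/2}+(1-t)^{1-s}z^s+o(1)\leq\lambda^{s/2}-2c .
\]
Now apply \eqref{tail} at $\sigma=\xi^1$ with a small $z$, decreasing $\alpha$ if needed. It gives $N^{-s/2}U(\xi^1)\geq\lambda^{s/2}-c$ with exponentially high probability. Since $c_N\geq c'N^{1-s/2}$, a union bound over the $K$ patterns proves \eqref{barrier}.

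\emph{Undetectability.} By the I-MMSE formula $\partial D_N/\partial a=\nu_r/2$, and $\nu_r$ is non-decreasing in $a$. Proposition \ref{p:para} thus gives $D_N\leq a\nu_r/2=O(N^{2-r})$. For $s\leq r-2$ we get $KD_N\to0$, and Pinsker's inequality applies.

\emph{The case $r\geq5$.} For $\delta=1/5$, the left side of \eqref{cond} is at least $0.8505\lambda$ and the right side is at most $1.001(1+0.0007\lambda)$. So \eqref{cond} holds for $\lambda\geq1.18$.

To bound $\lambda_c$ we use the conditioned second moment of \cite{PWB}. Let $\tilde Z$ be the part of $Z$ with $Y\cdot u(\sigma)\leq\sqrt a$. Consider two configurations with $\phi=u(\sigma)\cdot u(\sigma')$. The $\mathbb Q$-mean of the product of their truncated weights is at most $1$ if $\phi\leq0$. If $\phi>0$ it is at most $e^{a\phi/(1+\phi)}$, by Chernoff's bound. Hence $\E_{\mathbb Q}\tilde Z^2\leq e^{o(N)}$ provided that
\[
\lambda\leq(1+x^{-r})\Big(\ln2-h\Big(\frac{1+x}2\Big)\Big)\qquad\text{for all }x\in(0,1].
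\]
The right side is at least $(1+x^{-5})(x^2/2+x^4/12+x^6/30)$. The six coefficients of this expression sum to $37/30$, and the weighted sum of the exponents is $-1/60$. By the weighted AM-GM inequality it is at least $37/30$. So for $\lambda\leq37/30$,
\[
\Pr\big(Z\geq e^{\epsilon N},\ J\cdot u(\xi)\leq0\big)=\E_{\mathbb Q}\big[\tilde Z;\,Z\geq e^{\epsilon N}\big]\leq e^{-\epsilon N/2+o(N)}.
\]
The event $J\cdot u(\xi)\leq0$ has probability $1/2$, and $N^{-1}\ln Z$ concentrates. Therefore $\cA(\lambda)=0$.\qed

\section{Signal-to-noise analysis for arbitrary learning rules}\label{app:snr}

Here we prove Theorem \ref{thm:load}, with $L=0$. Let $\avg\cdot_\mu$ be the posterior of $\xi^\mu$, and put
\[
\bar\chi_P=\frac1K\sum_\mu\big(\avg{\sigma_A}_\mu\big)_{1\leq|A|\leq P},\qquad\Lambda_P=\sum_{p=1}^P\binom Np\nu_p .
\]
The summands of $\bar\chi_P$ are independent and centred, so $\E|\bar\chi_P|^2=\Lambda_P/K$. Conditioning on the data gives $N\Gamma=\E\,W\cdot\bar\chi_P$. By Cauchy-Schwarz, with equality for $W\propto\bar\chi_P$,
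\begin{equation}\label{gamma}
\Gamma_*^2=\frac{\Lambda_P}{NK}.
\end{equation}
Below $\lambda_c$, Proposition \ref{p:para} gives $\Lambda_P=O(N^s)$, which is the first claim of (i). If $\lambda>\lambda_c$ is regular and $P=sr$, the proof of Lemma \ref{l:conc} gives $\nu_P=\nu(q_{12}^P)+O(1/N)\to q^P$. This proves (iii).

For fixed $\sigma$, the variable $Y\cdot u(\sigma)$ is a standard Gaussian plus $\sqrt a\,u(\xi)\cdot u(\sigma)$. The latter term tends to zero in every moment, and its law does not depend on $\sigma$. This shows that $\cH_s$ satisfies the normalization, with $c_N^2\sim N/(s!K)$. Since $\int Dx\He_s(z+x)=z^s$, its depth is $\Gamma\sim c_Na^{s/2}/N$. For $r\geq3$ and $\lambda<\lambda_c$, Proposition \ref{p:para} gives $\Lambda_{sr}\leq(1+o(1))a^s/s!$. Comparing with \eqref{gamma} proves (ii).

It remains to treat retrieval. Let $F(\sigma)$ be the average of $\cH$ over the sphere of radius $\lfloor\delta N\rfloor$ around $\sigma$, minus $\cH(\sigma)$. Averaging multiplies each monomial by a number in $[-1,1]$. So $F$ has degree at most $P$, has no constant term, and satisfies $\|F\|_2\leq2|W|$ under the uniform measure. Redefine $F=0$ when $|W|^2>4N$. If the network retrieves, then $V=K^{-1}\sum_\mu F(\xi^\mu)$ is at least $\gamma N$ with probability at least $1/4$.

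Given the data, the patterns are independent. Hence
\[
\E[V^2\mid\eta]\leq\|F\|_2^2\,|\bar\chi_P|^2+\frac1{K^2}\sum_\mu\avg{F^2}_\mu\leq\|F\|_2^2\,|\bar\chi_P|^2+\frac1K\|F^2\|_2\sqrt{1+|\bar\chi_{2P}|^2}.
\]
Bonami's inequality \cite{OD} gives $\|F^2\|_2\leq3^P\|F\|_2^2$, and Proposition \ref{p:para} gives $\Lambda_{2P}=O(N^{2s+1})$. Therefore
\[
\gamma^2\leq C\Big(\frac{N^{s-1}}K+\frac{N^{s-1/2}}{K^{3/2}}\Big),
\]
that is $K=O(N^{s-1}+N^{(2s-1)/3})$. This is $O(N^{s-1})$ for $s\geq2$ and $o(N)$ for $s\leq1$.\qed

\end{document}
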